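# Strategic Evaluation by Convexity: A Short Proof of the Misalignment Bound for Private Benchmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A private benchmark rewards broad capability while model developers are unsure what it tests, but every round of evaluation tells them more. Truong, Wang, Haber and Koyejo model this as a repeated game, and their main theorem bounds the welfare loss when the evaluator keeps correcting its task distribution. We prove that bound in two displayed lines followed by Pinsker's inequality. The proof needs no Lyapunov function or change of norm, holds on every sample path, and closes a gap in the original argument. Its first line also gives their one-shot and leakage theorems with the constant halved. The main theorem was printed in two versions. We prove the inequality in the appendix version, with its implicit conventions made explicit, and show by example that the stronger printed claims are false.

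## 1 Introduction

Developers train for the tasks on which they expect to be scored. An evaluator can therefore influence which capabilities get built by influencing that expectation. Truong, Wang, Haber and Koyejo [10] make this precise in three results. Randomized evaluation has small social regret when the developer's belief is near the socially relevant distribution $\mu$ (their Theorem 2.7). Repetition leaks information and weakens this guarantee (Theorem 3.5). Correcting the task distribution at rate $\rho$ counteracts the leak (Theorem 4.2). The last result builds on the other two, and we take it as the main theorem. It bounds the misalignment $\Delta_t$ by

$$\mathbb E[\Delta_t]\le\min\Big(\frac{m_t}{m_t+|\mathcal F|},\ (1-\rho)^t\sqrt{D_0/2}+\varepsilon\Big).\tag{1}$$

Here $m_t$ counts observed tasks, $D_0$ measures the initial bias, and $\varepsilon$ is an error floor.

The published argument tracks a squared Euclidean distance and then converts it to total variation and relative entropy. We ask: *How much of this analysis does the bound need?* Two observations suffice. Regret is at most a linear function of the developer's belief error. The corrected distribution is an average in which the initial distribution has weight $(1-\rho)^t$. Our contributions are:

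1. We give a **short, pathwise proof of the main theorem** (Theorem 4.2, proved in Appendix B). Its error floor is no larger than the original one.
2. We obtain the **one-shot and leakage theorems** from the same first step, with $2B$ in place of $4B$.
3. We determine **how (1) must be read**. It needs a score normalization, and its second term omits the developer's sampling error. The floor need not vanish in either of the two limits claimed in [10].
4. As supplements, we bound the omitted sampling error and recover a **$\sqrt\rho$ floor under a symmetry assumption**. The main proof uses neither result.

### 1.1 Related work

**Strategic evaluation.** The model and the target bounds are from [10], which contains the only earlier proofs we know. Its Appendix D is also the closest precedent for our method. For a latent factor model, Proposition D.3 there compares two models through a single test function, and Corollary D.4 uses convexity of a Wasserstein distance. Both go through Kantorovich–Rubinstein duality. We observe that the same two ideas, applied in total variation, prove the general theorem without duality or latent structure. Ederer, Holden and Meyer [6] study opacity as an incentive device, and Dave et al. [5] study private holdouts by simulation.

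**Optimizing a proxy.** Bounding regret by the error in an objective is a standard technique, and we claim no novelty for it. See Rachev and Römisch [8], Buckman, Gelada and Bellemare [4, Theorem 1], and Besbes, Ma and Mouchtaki [2].

**Regret matching.** Sampling in proportion to a positive deficit is the rule of Hart and Mas-Colell [7]. Our supplementary Proposition 4.5 adapts their use of Blackwell's argument [3]. A related bound under geometric discounting appears in [1].

## 2 The Evaluation Game

We use the model of [10] and defer proofs to the appendices.

Let $\mathcal F$ be a set of $N$ tasks, each a bounded function $f:\Theta\to\mathbb R$ on a space of models. Social utility is $u_E(\theta)=\sum_f\mu(f)f(\theta)$, where $\mu$ is a distribution on $\mathcal F$. Write

$$B=\sup_{f\in\mathcal F,\ \theta,\theta'\in\Theta}|f(\theta)-f(\theta')|,\qquad \langle p,h\rangle=\sum_fp(f)h(f),\qquad \mathrm{TV}(p,q)=\tfrac12\|p-q\|_1.$$

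As in [10], the maxima below are assumed to be attained.

**Definition 2.1** (Best response and misalignment). A model $\theta$ is a *best response* to a distribution $q$ on $\mathcal F$ if it maximizes $\sum_fq(f)f(\theta)$. Its *misalignment* is $\Delta=\max_{\theta'}u_E(\theta')-u_E(\theta)$.

In the *single sample mechanism*, the evaluator scores one uniformly chosen member of a private set $F_E$ of $n_E$ tasks. The developer maximizes its expected score under a prior on $F_E$. Let $\tilde\pi_E(f)=P(f\in F_E)/n_E$ be the inclusion probabilities under this prior, normalized to sum to one.

**Theorem 2.2** (Single sample alignment). *Every best response to $q$ satisfies $\Delta\le2B\,\mathrm{TV}(q,\mu)$. In particular, the single sample mechanism gives $\Delta\le2B\,\mathrm{TV}(\tilde\pi_E,\mu)$.*

This is [10, Theorem 2.7] with half the constant. It remains to follow the belief as the game is repeated.

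## 3 Misalignment via Information Leakage

In round $t\ge1$ the evaluator reveals $k$ tasks, sampled according to a distribution $\pi_t$. The developer keeps counts with total weight $m_t$ and empirical distribution $\hat p_t$. Without correction, $m_t=kt$. With correction at rate $\rho$, old counts are discounted by $1-\rho$ each round, so $m_t=k(1-(1-\rho)^t)/\rho$.

Under the Dirichlet prior with parameters $N\mu(f)$, the predictive distribution is $(N\mu+m_t\hat p_t)/(N+m_t)$. The statement of [10, Theorem 3.5] writes the parameters as $\mu(f)$, but the proofs there use total prior mass $N$, as we do.

**Definition 3.1** (Developer beliefs). In round $t$ the developer chooses a best response $\theta_t$, with misalignment $\Delta_t$, to a belief

$$q_t=(1-\alpha_t)\mu+\alpha_tp_t,$$

where $\alpha_t\in[0,1]$ and $p_t$ is a distribution. Three cases are of interest.

| Developer | $\alpha_t$ | $p_t$ | Role |
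|---|---|---|---|
| Sampling | $m_t/(m_t+N)$ | $\hat p_t$ | used in [10] for the first term of (1) |
| Informed | $1$ | $\pi_t$ | used in [10] for the second term of (1) |
| Noiseless | $m_t/(m_t+N)$ | $\pi_t$ | satisfies both terms at once |

The names and the third case are ours. The informed developer enters [10] through the step $\Delta_t\le\mathrm{TV}(\pi_t,\mu)$, and appears explicitly in its Proposition D.3.

**Theorem 3.2** (Misalignment under leakage). *For every such belief, $\Delta_t\le2B\alpha_t\mathrm{TV}(p_t,\mu)$. In particular, the sampling developer satisfies $\Delta_t\le2Bm_t/(m_t+N)$.*

This is [10, Theorem 3.5], again with half the constant. As $\alpha_t$ approaches one, a useful bound requires moving $p_t$ toward $\mu$.

## 4 Alignment via Distribution Correction

**Assumption 4.1** (Gap-targeted Gaussian correction [10]). Each task has a location $z_f\in\mathbb R^d$. For $\nu\in\mathcal F$, let $g_\nu$ be the distribution on $\mathcal F$ with $g_\nu(f)\propto\exp(-\|z_f-z_\nu\|^2/2\sigma_c^2)$. In round $t$ the evaluator draws $\nu_t$ with probabilities proportional to $[\mu-\pi_{t-1}]_+$, or arbitrarily if this vector is zero. It then sets

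$$\pi_t=(1-\rho)\pi_{t-1}+\rho\,g_{\nu_t},\qquad \rho\in(0,1].$$

Let $D_0=\mathrm{KL}(\pi_0\|\mu)$, assumed finite, and let $\gamma=\max_\nu\mathrm{TV}(g_\nu,\mu)$.

### 4.1 The Misalignment Bound

**Theorem 4.2** (Misalignment under correction). *Under Assumption 4.1, the following hold on every sample path, and hence in expectation.*

*(a) Every developer in Definition 3.1 satisfies $\Delta_t\le2B\alpha_t$.*

*(b) If $p_t=\pi_t$, then $\Delta_t\le2B\alpha_t\big((1-\rho)^t\sqrt{D_0/2}+\gamma\big)$.*

*In particular, the noiseless developer satisfies*

$$\Delta_t\le2B\min\Big(\frac{m_t}{m_t+N},\ (1-\rho)^t\sqrt{D_0/2}+\gamma\Big).\tag{2}$$

The proof of (1) in [10] suppresses the score scale by bounding regret directly by total variation. In our notation this is the normalization $2B\le1$. With it, Theorem 4.2 gives each term of (1) for the developer to which [10] applies it, and (2) gives their minimum for a single developer.

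Our floor is $\varepsilon=\gamma$. Since $\gamma\le\sqrt\gamma$, it meets the requirement in the appendix statement of [10, Theorem 4.2] that $\varepsilon=O(\sqrt{\mathrm{TV}(g,\mu)})$ uniformly in $\rho$. By Cauchy–Schwarz, it is also at most the floor $\frac12\sqrt N\max_\nu\|g_\nu-\mu\|_2$ used in that proof. For uniform $\mu$, it tends to zero as $\sigma_c\to\infty$.

### 4.2 Limits of the Bound

The body of [10] makes the stronger claim $\varepsilon=O(\sqrt\rho\,\mathrm{TV}(g,\mu))$, which would make the floor vanish as $\rho\to0$. Both printed versions also say that the floor vanishes as $\sigma_c\to\infty$, although the proof there notes an obstacle for nonuniform $\mu$. Neither claim holds in general, and neither convention above can be dropped.

**Proposition 4.3** (Failure of the stronger readings). *There are games with two models, at most three tasks, scores in $[0,1]$ and $k=1$ that show the following.*

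1. *The factor $2B$ in (2) cannot be replaced by $cB$ for any $c<2$, or by $1$.*
2. *For all three developers, one can have $\mathbb E\Delta_t\ge1/900$ for all $t\ge1$, all $\rho$ and all $\sigma_c\ge2$.*
3. *For all three developers, with uniform $\mu$ and a fixed $\sigma_c$, one can have $\mathbb E\Delta_t\ge1/90000$ for all $t\ge1$ and all $\rho$.*
4. *For the sampling developer, (1) fails for any floor that tends to zero with $\gamma$, even with an extra constant factor.*

Letting $t\to\infty$ in part 2 refutes both claimed limits. Part 3 shows that the $\rho\to0$ claim fails even for uniform $\mu$.

Two weaker statements are true. The sampling developer obeys a bound like Theorem 4.2(b) once lag and noise are included.

**Proposition 4.4** (Sampling developer). *Under Assumption 4.1, suppose the batches are independent given $(\pi_s)_{s\ge0}$. Suppose batch $s$ consists either of $k$ independent draws from $\pi_s$, or of $k$ distinct tasks with inclusion probabilities $k\pi_s(f)$. Then the sampling developer satisfies*

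$$\mathbb E\Delta_t\le2B\alpha_t\Big((1+\rho t)(1-\rho)^t\sqrt{D_0/2}+\gamma+\tfrac12\sqrt{N/m_t}\Big).$$

The $\sqrt\rho$ floor holds for symmetric task sets, such as the vertices of a cube or a regular polygon. Our bound in this case doubles the transient term.

**Proposition 4.5** (Symmetric task sets). *Under Assumption 4.1, suppose $\mu$ is uniform and the normalizing constant of $g_\nu$ does not depend on $\nu$. Then the informed and noiseless developers satisfy*

$$\mathbb E\Delta_t\le2B\alpha_t\big((1-\rho)^t\sqrt{2D_0}+\gamma\sqrt{2N\rho}\big).$$

## 5 Discussion and Conclusion

The correction bound follows from averaging. Its proof uses neither the Gaussian shape of the kernels nor the rule for discovering gaps, so it holds for arbitrary kernels chosen in any order. It follows that the bound by itself shows no benefit from targeting gaps. Proposition 4.5 gives one setting where targeting does improve the guarantee.

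**Limitations.** We retain the assumptions of exact best response and a prior centered at $\mu$. We do not prove the claims refuted in Proposition 4.3, and we do not characterize all geometries in which the floor vanishes as $\rho\to0$.

## A Proofs for the Evaluation Game and Information Leakage

*Proof of Theorem 2.2.* Let $\theta$ be a best response to $q$, let $\theta^*$ maximize $u_E$, and put $h(f)=f(\theta^*)-f(\theta)$. Then $|h|\le B$ and $\langle q,h\rangle\le0$, so

$$\Delta=\langle\mu,h\rangle\le\langle\mu-q,h\rangle\le2B\,\mathrm{TV}(q,\mu).$$

Under the single sample mechanism, the developer believes that $f$ is scored with probability $P(f\in F_E)/n_E$. It therefore best responds to $q=\tilde\pi_E$. ∎

*Proof of Theorem 3.2.* Apply Theorem 2.2 with $q_t-\mu=\alpha_t(p_t-\mu)$, and use $\mathrm{TV}\le1$. ∎

## B Proof for Alignment via Distribution Correction

We repeat the step from Appendix A so that the whole argument is in one place. The only result quoted is Pinsker's inequality: $\mathrm{TV}(p,q)\le\sqrt{\mathrm{KL}(p\|q)/2}$ for all distributions $p,q$, with natural logarithms [11, Lemma 2.5]. As in [10], it serves only to express the initial bias in terms of $D_0$.

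*Proof of Theorem 4.2.* Let $\theta^*$ maximize $u_E$ and put $h(f)=f(\theta^*)-f(\theta_t)$. Then $|h|\le B$, and $\langle q_t,h\rangle\le0$ because $\theta_t$ is a best response. Hence

$$\Delta_t=\langle\mu,h\rangle\le\langle\mu-q_t,h\rangle=\alpha_t\langle\mu-p_t,h\rangle\le2B\alpha_t\,\mathrm{TV}(p_t,\mu).\tag{3}$$

Since $\mathrm{TV}\le1$, this proves (a).

By the update rule, $\pi_t$ is a convex combination of $\pi_0$ and the kernels $g_\nu$, with weight $(1-\rho)^t$ on $\pi_0$. Each kernel is within $\gamma$ of $\mu$, so the triangle inequality gives

$$\mathrm{TV}(\pi_t,\mu)\le(1-\rho)^t\,\mathrm{TV}(\pi_0,\mu)+\gamma.\tag{4}$$

Substituting (4) into (3) and applying Pinsker's inequality proves (b). Parts (a) and (b) give (2), because $\alpha_t\le1$. ∎

**Remark B.1** (Comparison with the original proof). For the second term, [10] expands $\|\mu-\pi_t\|_2^2$, bounds the cross term, completes a square, solves a recursion and converts back to $\ell_1$. Line (4) replaces all of these steps.

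The Euclidean route also leaves a gap. It produces the coefficient $\frac12\sqrt N\|\mu-\pi_0\|_2$, which is then exchanged for $\sqrt{D_0/2}$. Both quantities are upper bounds on $\mathrm{TV}(\pi_0,\mu)$, but the first can be much larger. For uniform $\mu$ and a point mass $\pi_0$, they equal $\frac12\sqrt{N-1}$ and $\sqrt{(\ln N)/2}$, whose ratio is unbounded. Staying in total variation avoids the exchange.

## C Proofs of the Extended Results

Throughout this appendix, $\beta=1-\rho$.

*Proof of Proposition 4.3.* Fix a task $f_0$ and a threshold $\tau\in(\mu(f_0),1)$. One model, the specialist, scores $1-\tau$ on $f_0$ and $0$ elsewhere. The other scores $0$ on $f_0$ and $\tau$ elsewhere. Then $B=\max(\tau,1-\tau)$, and the specialist's advantage under a distribution $q$ is $q(f_0)-\tau$. Thus $\Delta_t=\tau-\mu(f_0)$ whenever $q_t(f_0)>\tau$. Since $\mathbb Eq_t(f_0)\le\tau+P(q_t(f_0)>\tau)$, for $\delta>0$ we have

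$$\tau=\mu(f_0)+\delta\ \text{ and }\ \mathbb Eq_t(f_0)\ge\mu(f_0)+2\delta\quad\Longrightarrow\quad\mathbb E\Delta_t\ge\delta^2.\tag{5}$$

Write $b=e^{-1/(2\sigma_c^2)}$. In the two-task examples, the locations are $0$ and $1$.

*Part 1.* We may assume $c>0$. Take two tasks, uniform $\mu$, and $\pi_0(f_0)=\frac12+\eta$ with $0<\eta<\frac12$. Choose $a\in(c/2,1)$. Since $m_t\to t$ as $\rho\to0$, we can fix $t$ and $\rho<1$ with $\alpha_t>a$. Set $\tau=\frac12+a\beta^t\eta$, so that $B=\tau$.

The noiseless belief satisfies $q_t(f_0)\ge\frac12+\alpha_t(\beta^t\eta-\gamma)$. This exceeds $\tau$ for large $\sigma_c$, because $\gamma\to0$. Therefore

$$\lim_{\sigma_c\to\infty}\frac{\Delta_t}{B\big(\beta^t\sqrt{D_0/2}+\gamma\big)}=\frac{a\eta}{\tau\sqrt{D_0/2}}.$$

Since $D_0=2\eta^2+O(\eta^4)$, the right side tends to $2a>c$ as $\eta\to0$. Dividing all scores by $B$ keeps them in $[0,1]$ and makes $B=1$, so the case $c=1$ also excludes the factor $1$.

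*Part 2.* Take two tasks, $\mu(f_0)=\frac14$ and uniform $\pi_0$. If $\sigma_c\ge2$, then $b\ge\frac78$, so both kernels give $f_0$ mass at least $b/(1+b)\ge\frac7{15}$. Hence $\pi_s(f_0)\ge\frac7{15}$ for all $s$. All three developers then have $\mathbb Ep_t(f_0)\ge\frac7{15}$ and $\alpha_t\ge\frac13$. It follows that $\mathbb Eq_t(f_0)-\mu(f_0)\ge\frac{13}{180}>\frac1{15}$. Apply (5) with $\delta=\frac1{30}$.

*Part 3.* Place three tasks at $-1,0,1$, with $f_0$ in the middle. Take uniform $\mu$, $b=\frac34$ and $\pi_0=g_{f_0}$. Each kernel gives $f_0$ mass either $1/(1+2b)=\frac25$ or $b/(1+b+b^4)=\frac{192}{529}$, and both exceed $\frac9{25}$. Since $\alpha_t\ge\frac14$, the argument of part 2 gives $\mathbb Eq_t(f_0)-\frac13\ge\frac14(\frac9{25}-\frac13)=\frac1{150}$. Apply (5) with $\delta=\frac1{300}$.

*Part 4.* Take two tasks, uniform $\pi_0=\mu$, $t=1$ and $\tau=\frac35$. The revealed task is $f_0$ with probability at least $\frac12-\gamma$, and in that case $q_1(f_0)=\frac23>\tau$. Thus $\mathbb E\Delta_1\ge\frac1{10}(\frac12-\gamma)$. However, $D_0=0$, and $\gamma\to0$ as $\sigma_c\to\infty$. ∎

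*Proof of Proposition 4.4.* Condition on $(\pi_s)_{s\ge0}$, and let $n_s(f)$ count the occurrences of $f$ in batch $s$. Under either sampling scheme, this count has mean $k\pi_s(f)$ and variance at most $k\pi_s(f)$. The empirical distribution $\hat p_t=m_t^{-1}\sum_{s=1}^t\beta^{t-s}n_s$ therefore has mean

$$\bar p=\frac k{m_t}\sum_{s=1}^t\beta^{t-s}\pi_s.$$

By independence and $\beta\le1$, we have $\mathrm{Var}\,\hat p_t(f)\le\bar p(f)/m_t$. Cauchy–Schwarz then gives

$$\mathbb E\,\mathrm{TV}(\hat p_t,\bar p)\le\tfrac12\sum_f\sqrt{\bar p(f)/m_t}\le\tfrac12\sqrt{N/m_t}.$$

Averaging (4) over $s$ and applying Pinsker's inequality gives

$$\mathrm{TV}(\bar p,\mu)\le\frac{kt}{m_t}\,\beta^t\sqrt{D_0/2}+\gamma.$$

Finally, $\beta^t\le e^{-\rho t}\le1/(1+\rho t)$ implies $kt/m_t\le1+\rho t$. Add the two bounds and apply (3). ∎

*Proof of Proposition 4.5.* For any finite set of points in $\mathbb R^d$, the matrix with entries $\exp(-\|z_f-z_\nu\|^2/2\sigma_c^2)$ is positive semidefinite [9]. By hypothesis, the matrix $G$ with columns $g_\nu$ is a positive multiple of it. So $G$ is symmetric and positive semidefinite, and $G\mu=\mu$. Every distribution $w$ therefore satisfies

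$$\langle w,Gw-\mu\rangle=\langle w-\mu,G(w-\mu)\rangle\ge0.$$

Put $x_t=[\mu-\pi_t]_+$. Given the past, $\nu_t$ has law $w=x_{t-1}/\|x_{t-1}\|_1$, and $g_{\nu_t}$ has mean $Gw$. Hence $\langle x_{t-1},\mu-g_{\nu_t}\rangle$ has nonpositive conditional mean. This also holds when $x_{t-1}=0$.

Coordinatewise, $x_t\le|\beta x_{t-1}+\rho(\mu-g_{\nu_t})|$. Also $\|\mu-g_\nu\|_2^2\le\|\mu-g_\nu\|_\infty\|\mu-g_\nu\|_1\le2\gamma^2$. Squaring, summing and taking expectations gives

$$\mathbb E\|x_t\|_2^2\le\beta^2\,\mathbb E\|x_{t-1}\|_2^2+2\rho^2\gamma^2.$$

Since $1-\beta^2\ge\rho$, iteration yields $\mathbb E\|x_t\|_2^2\le\beta^{2t}\|x_0\|_2^2+2\rho\gamma^2$.

The convex function $\varphi(y)=y\ln y-y+1$ has $\varphi(1)=\varphi'(1)=0$ and $\varphi''\ge1$ on $(0,1]$. Thus $\varphi(y)\ge\frac12[1-y]_+^2$ for $y\ge0$, and

$$D_0=\frac1N\sum_f\varphi(N\pi_0(f))\ge\frac N2\|x_0\|_2^2.$$

Since $\mathrm{TV}(\pi_t,\mu)=\|x_t\|_1$, we conclude that

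$$\mathbb E\,\mathrm{TV}(\pi_t,\mu)\le\sqrt{N\,\mathbb E\|x_t\|_2^2}\le\beta^t\sqrt{2D_0}+\gamma\sqrt{2N\rho}.$$

Applying (3) completes the proof. ∎
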